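# Analyzing Decision Tree Extraction via Compactness

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree extracted from a blackbox model is a useful explanation only if it reflects the model rather than the random inputs used to query it. Bastani, Kim and Bastani (2017) showed that their extracted tree converges to the greedy tree built from infinite data. We give a short, self-contained proof of their theorem. Trees of a fixed depth form a compact space, and the inequalities that make a tree greedy survive passage to the limit, so the exact greedy tree is the only possible limit point. The proof has one lemma, and its only probabilistic estimate is a fourth moment bound. It covers every dimension, treats active sampling directly, and gives almost sure convergence under a weaker assumption on the input distribution.

## 1 Introduction

Decision trees are widely used to explain complex classifiers. The model extraction algorithm of Bastani, Kim and Bastani (2017), henceforth BKB, grows such a tree greedily. At each node, it draws new inputs from that node's region, labels them with the classifier, and takes the split with the largest estimated Gini gain. Their main theorem says that with enough samples, the result probably agrees on most inputs with the *exact greedy decision tree*, which uses the true gains.

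The difficulty is that thresholds are continuous. An estimated threshold is typically slightly wrong, so the nodes below it optimize over the wrong regions using samples from the wrong distributions. BKB track these errors down the tree. They prove that the estimated gain converges uniformly, establish a gap around the best threshold, convert threshold error into error in the children's regions, and repeat. Leaf labels need a further argument.

Our approach avoids tracking errors. We view the whole tree as one point of a compact space and pass to a convergent subsequence, along which all regions converge automatically. It remains to check that the limit is greedy. This can be done against one competing split or label at a time, by taking the limit of a single inequality.

**Related work.** Apart from BKB, the closest result we know is that of Scornet, Biau and Vert (2015, Lemmas 2 and 3). They use stochastic equicontinuity to show that empirical CART cuts (Breiman et al., 1984) approach the set of optimal theoretical cuts, for additive regression with uniform inputs. Convergence of a single split has been studied by Banerjee and McKeague (2007), by Lu and Lee (2022) for distilled trees, and by Zhang and Ma (2026) for a covariance criterion. The last of these combines a Vapnik–Chervonenkis (VC) uniform law with an argmax theorem. Domingos and Hulten (2000) give an earlier guarantee for discrete features.

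Our ingredients are classical. Proving consistency by compactness, and identifying limit points of optimizers, goes back to Wald (1949) and Jennrich (1969); see also Hess (1996). The fourth moment bound is from Cantelli's proof of the strong law. Squeezing a set between two fixed sets is the idea behind the Glivenko–Cantelli theorem. Our contribution is to apply these ideas to the whole actively sampled tree at once. None of the results just cited is used without proof.

## 2 Problem Formulation

Let $P$ be a probability distribution on $\mathbb R^d$, and let $f:\mathbb R^d\to[m]$ be a measurable blackbox classifier. For a finite measure $\mu$ and a label $y$, the *class mass* of a set $A$ is $\mu^y(A)=\mu(A\cap f^{-1}(y))$.

A *box* is a set
$$\{x\in\mathbb R^d: a_i<x_i\le b_i\text{ for all }i\in[d]\},\qquad a_i,b_i\in[-\infty,\infty],$$
which may be empty. It is *rational* if each endpoint is rational or infinite. We write $B_n\to B$ if the boxes can be represented so that all $2d$ endpoints converge in $[-\infty,\infty]$.

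As in the theorem of BKB, trees are complete of a fixed depth $D$, and we identify nodes by their position. A tree $T$ assigns a split $(i_N,t_N)$ to each internal node $N$ and a label $y_N$ to each leaf. Each node has a *cell* $A_N(T)$. The root has cell $\mathbb R^d$, and the children of $N$ have cells $A_N(T)\cap\{x_{i_N}\le t_N\}$ and $A_N(T)\cap\{x_{i_N}>t_N\}$. The prediction $T(x)$ is the label of the leaf whose cell contains $x$.

We allow the thresholds $\pm\infty$. The space $\mathcal T$ of trees is then a finite product of copies of $[d]$, $[m]$ and $[-\infty,\infty]$, so it is a compact metrizable space. Convergence $T_n\to T$ means that the thresholds converge and that the features and labels are eventually those of $T$. It implies $A_N(T_n)\to A_N(T)$, since each endpoint of a cell is a maximum or minimum of thresholds above $N$, or is infinite.

## 3 Decision Tree Extraction Algorithm

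We recall the exact and estimated trees of BKB, and then state the theorem.

**Exact greedy decision tree.** The weighted Gini impurity and the gain are
$$H(\mu,A)=\mu(A)-\sum_{y}\frac{\mu^y(A)^2}{\mu(A)},$$
$$G(\mu,A;i,t)=H(\mu,A)-H(\mu,A\cap\{x_i\le t\})-H(\mu,A\cap\{x_i>t\}),$$
with $H(\mu,A)=0$ when $\mu(A)=0$. We use two properties.

- $H$ is a continuous function of the $m$ class masses. At the origin, this follows from $0\le H(\mu,A)\le\mu(A)$.
- $G\ge0$. If one side of the split has zero mass, as happens for $t=\pm\infty$, then $G=0$. Otherwise, sum $(a+b)^2/(u+v)\le a^2/u+b^2/v$ over the classes, where $a,b$ are the class masses of the two sides and $u,v$ are their total masses.

A tree $T$ is *$\mu$-greedy at $N$* if, with $A=A_N(T)$,
$$G(\mu,A;i_N,t_N)\ge G(\mu,A;i,t)\quad\text{for all }(i,t)\in[d]\times\mathbb R \tag{1}$$
when $N$ is internal, and
$$\mu^{y_N}(A)\ge\mu^y(A)\quad\text{for all }y\in[m] \tag{2}$$
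when $N$ is a leaf. The exact greedy decision tree $T^*$ has real thresholds and is $P$-greedy at every node.

**Estimated greedy decision tree.** Let $S$ be a random box, and suppose that, given $S$, the points $x^{(1)},\dots,x^{(n)}$ are i.i.d. from $P(\cdot\mid S)$. We call the measure
$$\mu(A)=\frac{P(S)}{n}\sum_{j=1}^n\mathbb I[x^{(j)}\in A] \tag{3}$$
an *$n$-sample estimate on $S$*. If $P(S)=0$, no points are drawn and $\mu=0$.

The estimated tree $\hat T_n$ is $\mu_{n,N}$-greedy at each node $N$, where $\mu_{n,N}$ is an $n$-sample estimate on a box
$$S_{n,N}\supseteq A_N(\hat T_n).$$
Ties are broken by any measurable rule. The factor $P(S)$ in (3) scales both sides of (1) and (2) equally, so it changes no decision.

In the algorithm of BKB, $S_{n,N}$ is the cell of $N$ when choosing a split, and the cell of the parent when labeling a leaf. We assume nothing about the order of expansion or about independence between nodes. Thus labels may reuse the parent's sample, or use a fresh one from the parent or the leaf. Taking $S_{n,N}=\mathbb R^d$ covers unconditioned sampling.

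**Theoretical guarantees.** We make two assumptions.

**Assumption 3.1.** $P(x_i=t)=0$ for all $i\in[d]$ and $t\in\mathbb R$.

This holds whenever $P$ has a density. BKB also require the density to be continuous, bounded and of bounded support.

**Assumption 3.2.** At each internal node of $T^*$, the gain has a unique maximizer in $[d]\times\mathbb R$. At each leaf of $T^*$, a unique label has the largest class mass.

This is the uniqueness assumption of BKB. The following notion is also theirs.

**Definition 3.3.** A random tree $\hat T$ is *$(\epsilon,\delta)$-exact* if $P\{x:\hat T(x)\ne T^*(x)\}\le\epsilon$ with probability at least $1-\delta$ over the samples.

Place the runs for $n=1,2,\dots$ on one probability space in any way, for example independently.

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, $\hat T_n\to T^*$ almost surely. Moreover, for all $\epsilon,\delta>0$, the tree $\hat T_n$ is $(\epsilon,\delta)$-exact for every sufficiently large $n$.*

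The second statement contains Theorem 3.4 of BKB. The proof is in Appendix A. Appendix B extends it to ties and to trees that are not complete.

## 4 Evaluation

**Comparison to the original proof.** The table shows what replaces each step of BKB, using their numbering.

| Task | BKB | This paper |
|---|---|---|
| Sampling error | Uniform bound from a growing quantile grid and two Hoeffding bounds (Lemma B.2) | A fourth moment and two fixed boxes |
| Ratios in the impurity | Sup-norm estimates, with cases for small denominators (Lemma B.1) | $0\le H(\mu,A)\le\mu(A)$ |
| From gains to thresholds | Gap argument (Definition A.2, Lemma B.3) | Limit of (1) |
| From parent to child | Inductive $L^1$ error bound (Lemma A.1) | One subsequence for all nodes |
| Leaf labels | Margin argument and a third Hoeffding bound | Limit of (2) |
| Prediction error | Sum over leaves and union bounds | Bounded convergence |

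BKB write out their main lemma for $d=1$, and their estimates use samples from $P$ itself. Our proof covers all $d$ and the conditional samples that the algorithm draws.

**Comparison to other approaches.** One could shorten the original proof by quoting a VC uniform law and an argmax theorem at each node. That moves two of the steps into citations, and one must still show that the error in a random cell perturbs its gain function uniformly little. Our proof needs neither the citations nor this perturbation step. The equicontinuity lemma of Scornet et al. (2015) is restricted to cells containing a cube of fixed size. We need no such restriction, because the weighted impurity is continuous even at empty cells.

## 5 Conclusion

The extracted tree converges because limits of estimated greedy trees are exact greedy trees. Like the original theorem, ours gives no explicit sample size. Obtaining one would require a quantitative form of Assumption 3.2.

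## References

Banerjee, M. and McKeague, I. W. Confidence sets for split points in decision trees. *Annals of Statistics*, 35, 2007.

Bastani, O., Kim, C. and Bastani, H. Interpreting blackbox models via model extraction. arXiv:1705.08504, 2017.

Breiman, L., Friedman, J., Olshen, R. and Stone, C. *Classification and Regression Trees*. Wadsworth, 1984.

Domingos, P. and Hulten, G. Mining high-speed data streams. In *KDD*, 2000.

Hess, C. Epi-convergence of sequences of normal integrands and strong consistency of the maximum likelihood estimator. *Annals of Statistics*, 24:1298–1315, 1996.

Jennrich, R. I. Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics*, 40:633–643, 1969.

Lu, X. and Lee, J. J. Distillation decision tree. arXiv:2206.04661, 2022.

Scornet, E., Biau, G. and Vert, J.-P. Consistency of random forests. *Annals of Statistics*, 43:1716–1741, 2015.

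Wald, A. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20:595–601, 1949.

Zhang, L. and Ma, W. Covariance-driven regression trees: Reducing overfitting in CART. arXiv:2601.07281, 2026.

## A Proofs of Main Results

### A.1 Proof Overview

Both sides of (1) and (2) are continuous functions of the class masses of a few boxes. To take limits, we only need these masses to converge.

**Lemma A.1.** *Suppose Assumption 3.1 holds, and for each $n$ let $\mu_n$ be an $n$-sample estimate on a random box $S_n$. With probability one, the following is true: whenever boxes $B_n\subseteq S_n$ converge to a box $B$ along a subsequence, $\mu_n^y(B_n)\to P^y(B)$ along that subsequence for every label $y$.*

The exceptional event does not depend on the boxes $B_n$ or on the subsequence, so both may be chosen after seeing the samples. We prove the lemma in Section A.3.

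### A.2 Proof of Main Theorem

Fix an outcome for which Lemma A.1 holds for $(\mu_{n,N})_n$ at each of the finitely many nodes $N$. Let $T\in\mathcal T$ be the limit of any convergent subsequence of $(\hat T_n)$.

**Step 1: $T$ is $P$-greedy.** Work far enough along the subsequence that the features and labels of $\hat T_n$ are those of $T$. Fix a node $N$, and write $A_n=A_N(\hat T_n)$, $A=A_N(T)$ and $\mu_n=\mu_{n,N}$. Then $A_n\subseteq S_{n,N}$ and $A_n\to A$.

Suppose $N$ is internal, with thresholds $\hat t_n\to t_N$, and fix a competing split $(i,t)$. The two pieces of $A_n$ cut at $(i_N,\hat t_n)$ converge to those of $A$ cut at $(i_N,t_N)$, and likewise for the cut at $(i,t)$. By Lemma A.1, continuity of $H$, and (1) for $\hat T_n$,
$$G(P,A;i_N,t_N)=\lim G(\mu_n,A_n;i_N,\hat t_n)\ge\lim G(\mu_n,A_n;i,t)=G(P,A;i,t).$$
If $N$ is a leaf, then Lemma A.1 and (2) give, for every $y$,
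$$P^{y_N}(A)=\lim\mu_n^{y_N}(A_n)\ge\lim\mu_n^{y}(A_n)=P^y(A).$$

**Step 2: $T=T^*$.** At each internal node of $T^*$, the gain is nonnegative and has a unique maximizer, so its maximum is positive. An infinite threshold therefore cannot attain it. By Step 1 and Assumption 3.2, $T$ has the same root split as $T^*$, hence the same cells at the next level, and so on down to the leaf labels. Thus $T^*$ is the only limit point of $(\hat T_n)$. Since $\mathcal T$ is compact, $\hat T_n\to T^*$.

**Step 3: The predictions converge.** If $x$ lies on none of the finitely many splitting hyperplanes of $T^*$, then for large $n$ it follows the same path in $\hat T_n$ and $T^*$ and receives the same label. These hyperplanes are $P$-null, so bounded convergence gives
$$P\{x:\hat T_n(x)\ne T^*(x)\}\to0.$$
This convergence holds almost surely, and hence in probability. That is, for all $\epsilon,\delta>0$, the tree $\hat T_n$ is $(\epsilon,\delta)$-exact for all large $n$. ∎

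### A.3 Proof of Main Lemma

**Step 1: Rational boxes.** Fix a rational box $R$ and a label $y$, and let $Z_n=\mu_n^y(R)-P^y(R\cap S_n)$. If $P(S_n)=0$, then $Z_n=0$. Otherwise, $Z_n$ is the average of the $n$ variables
$$\xi_j=P(S_n)\,\mathbb I[x^{(j)}\in R,\ f(x^{(j)})=y]-P^y(R\cap S_n).$$
Given $S_n$, these are independent, have mean zero, and lie in $[-1,1]$. In the expansion of $(\sum_j\xi_j)^4$, a term has mean zero unless its indices form two equal pairs, and there are at most $3n^2$ such terms. Hence $\mathbb E Z_n^4\le3/n^2$. It follows that $\sum_nZ_n^4$ has finite mean and so is almost surely finite. Since there are only countably many pairs $(R,y)$, with probability one
$$\mu_n^y(R)=P^y(R\cap S_n)+o(1)\quad\text{for every rational box }R\text{ and label }y. \tag{4}$$

**Step 2: Convergent boxes.** Fix an outcome satisfying (4). Let $B_n\subseteq S_n$ converge to $B$ along a subsequence, and let $\eta>0$. For each endpoint $e\in\{a_i,b_i\}$ of $B$, choose a neighborhood $[e^-,e^+]$ of $e$ in $[-\infty,\infty]$, with rational or infinite ends, such that $P(e^-\le x_i\le e^+)\le\eta$. This is possible because these slabs shrink to a null hyperplane if $e$ is finite, and to the empty set otherwise. Define the rational boxes
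$$R=\{x:a_i^+<x_i\le b_i^-\text{ for all }i\},\qquad R'=\{x:a_i^-<x_i\le b_i^+\text{ for all }i\}.$$
The $2d$ slabs cover $R'\setminus R$, so $P(R'\setminus R)\le2d\eta$. Also $R\subseteq B\subseteq R'$, and $R\subseteq B_n\subseteq R'$ for large $n$ in the subsequence. For these $n$ we have $R\subseteq S_n$, so (4) gives
$$P^y(R)+o(1)=\mu_n^y(R)\le\mu_n^y(B_n)\le\mu_n^y(R')\le P^y(R')+o(1).$$
Since $P^y(B)$ also lies between $P^y(R)$ and $P^y(R')$, we get $\limsup|\mu_n^y(B_n)-P^y(B)|\le2d\eta$. Letting $\eta\to0$ proves the lemma. ∎

## B Proofs of Extensions

This appendix is not needed for Theorem 3.4.

### B.1 Ties

**Proposition B.1.** *Let $\mathcal G\subseteq\mathcal T$ be the set of trees that are $P$-greedy at every node. Under Assumption 3.1 alone, $\inf_{T\in\mathcal G}P\{x:\hat T_n(x)\ne T(x)\}\to0$ almost surely.*

*Proof.* Fix an outcome as in Section A.2. Every subsequence of $(\hat T_n)$ has a further subsequence converging to some tree $T$. By Step 1 of that section, $T\in\mathcal G$. By Step 3, with $T$ in place of $T^*$, the infimum tends to zero along this further subsequence. Hence it tends to zero along the whole sequence. ∎

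### B.2 Trees That Are Not Complete

Without the completeness assumption, the algorithm of BKB runs for $k-1$ rounds. In each round, a leaf with cell $A$ receives the score $\max_{i,t}G(\mu,A;i,t)$. Here $\mu=P$ for the exact tree, and $\mu$ is an additional $n$-sample estimate on $A$ for the estimated tree. The leaf with the highest score is split, unless that score is zero, in which case the algorithm stops.

**Proposition B.2.** *Suppose Assumptions 3.1 and 3.2 hold, and that in each of the $k-1$ exact rounds the highest score is positive and is attained by a single leaf. Then almost surely $\hat T_n$ has the shape of $T^*$ for all large $n$, and the conclusions of Theorem 3.4 hold.*

*Proof.* Index the finitely many possible estimates by round, node and purpose, taking $S_n=\emptyset$ for an estimate that is not requested. Fix an outcome for which Lemma A.1 holds for all of them.

Suppose that $A_n\subseteq S_n$, that $A_n\to A$, and that $(i_n,t_n)$ maximizes $G(\mu_n,A_n;\cdot)$. The first display in Section A.2 shows that every limit point of $(i_n,t_n)$ in the compact space $[d]\times[-\infty,\infty]$ maximizes $G(P,A;\cdot)$. It also shows that the maximum values converge along the corresponding subsequence. By compactness, they converge along the whole sequence.

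Now suppose that at the start of a round, the estimated tree has the exact shape for all large $n$ and its splits converge to the exact ones. This is trivially true in the first round. By the previous paragraph, all scores converge. So for large $n$ the algorithm does not stop, and it selects the same leaf as the exact algorithm. The new split also converges, since the exact maximizer is unique and has positive gain. The supposition therefore holds after every round.

Finally, the class masses of the leaves converge by Lemma A.1, so the labels are eventually those of $T^*$ by Assumption 3.2. Step 3 of Section A.2 completes the proof. ∎
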